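# The Cooperative Games That Arise in Information Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ay, Polani and Virgo decompose the mutual information between several inputs and a target by turning their joint distribution into a cooperative game. We determine which games arise in this way. For any finite target $Y$, with the finite input state spaces and the dependence between the inputs left free, they are exactly the games that are monotone, are bounded by $H(Y)$, and obey the locality axiom of LP-type optimisation problems. It follows that the axiom used to justify uniform weights in the decomposition does not constrain the weights if it is imposed only on games that come from distributions. We also characterise the games of non-singular Gaussian models with vector inputs and a scalar target. Strictly positive finite distributions obey a further law that Gaussian models can violate, and for independent inputs it is undecidable whether given linear equations on the game imply another.

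## 1 Introduction

A decomposition of information is easier to interpret when we know which patterns it is able to display. Otherwise a regularity observed in its terms might say something about the system under study, or it might hold for every distribution.

The partial information decomposition of Williams and Beer (2010) has led to many proposals for dividing up the information that inputs $X_1,\dots,X_n$ carry about a target $Y$. We consider the proposal of Ay, Polani and Virgo (2019), which builds on the constraint lattice of Zwick (2004) and James et al. (2019). Each set of inputs is a player, and each simplicial complex of such sets is a coalition. The worth of a coalition is the mutual information in the maximum entropy distribution that preserves the corresponding marginals. The value of Faigle and Kern (1992) then shares the total among the players. We call a game obtained in this way an *information game*.

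The axioms for this value refer to all games, and so it is natural to ask which games are information games. Kroupa et al. (2022), who study other values for the same problem, remark that information games have no special properties besides monotonicity. There is support for this in secret sharing, where Farràs et al. (2017) showed that the ordinary mutual informations $I(X_A;Y)$, divided by $H(Y)$, can follow any monotone access function. However, their result concerns only coalitions with a single maximal member. The worth of a general coalition is the solution of an optimisation problem that usually has no closed form. The example of joint entropies, which obey infinitely many independent inequalities (Matúš, 2007), suggests that the full answer could be complicated.

Here we show that there is exactly one further law. Every information game $v$ is *local*, meaning that

$$
v(\mathfrak S)=v(\mathfrak T)=v(\mathfrak S\cap\mathfrak T)\quad\Longrightarrow\quad v(\mathfrak S\cup\mathfrak T)=v(\mathfrak S\cap\mathfrak T). \tag{1}
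$$

This is a form of the axiom by which Sharir and Welzl (1992) defined LP-type problems, and its necessity is easy to see. Our main result is the converse. Given any finite target $Y$, every monotone local game bounded by $H(Y)$ is realised exactly by some finite inputs. These inputs are in general dependent, their state spaces are large, and some combinations of their states have probability zero.

We recall the input lattice in Section 2. In Section 3 we reduce the problem to games described by an ordered list of coalitions, and in Section 4 we build a distribution from such a list. After proving the characterisation and giving examples (Sections 5 and 6), we return to the game-theoretic axioms in Section 7. Section 8 treats Gaussian models, strictly positive distributions and independent inputs.

## 2 Background: the input lattice and its games

Random variables have finite state spaces unless they are said to be Gaussian, and logarithms are to base 2. Let $V=\{1,\dots,n\}$. A subset $A\subseteq V$ is a *predictor*, and we write $X_A=(X_i)_{i\in A}$ and $X=X_V$.

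A *coalition* is a non-empty family $\mathfrak S$ of predictors that is closed under taking subsets. The coalitions form the *input lattice*, with bottom $\bot=\{\emptyset\}$ and top $\top=2^V$. We denote a coalition by listing its maximal members, so that $[1][2]=\{\emptyset,\{1\},\{2\}\}$. A *game* is a real function $v$ on the coalitions with $v(\bot)=0$. It is *monotone* if $\mathfrak S\subseteq\mathfrak T$ implies $v(\mathfrak S)\le v(\mathfrak T)$.

For a joint distribution $p$ of $X$ and $Y$, let

$$
M_{\mathfrak S}(p)=\{q:\ q(x)=p(x),\ \text{ and } q(x_A,y)=p(x_A,y)\text{ for all }A\in\mathfrak S\}.
$$

The *split distribution* $p_{\mathfrak S}$ is the member of this set with the largest entropy. It is unique, because entropy is strictly concave. All members have the same marginals on $X$ and on $Y$, so the information game of $p$ is

$$
v_p(\mathfrak S)=D_{\mathrm{KL}}(p_{\mathfrak S}\,\|\,p_\bot)=\min_{q\in M_{\mathfrak S}(p)} I_q(X;Y). \tag{2}
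$$

In particular $v_p(2^A)=I(X_A;Y)$, the minimum being attained by $p(x)p(y|x_A)$.

**Lemma 1.** *Every information game is monotone and local, and $v_p(\top)\le H(Y)$.*

*Proof.* Monotonicity and the bound follow from (2). Under the hypothesis of (1), both $p_{\mathfrak S}$ and $p_{\mathfrak T}$ attain the minimum over $M_{\mathfrak S\cap\mathfrak T}$, so they are equal. This distribution lies in $M_{\mathfrak S}\cap M_{\mathfrak T}=M_{\mathfrak S\cup\mathfrak T}$, which gives the conclusion. ∎

**Lemma 2.** *Let $p_0,\dots,p_k$ have the same marginal on $Y$, and suppose that for each input they use pairwise disjoint sets of states. Then a convex combination $p=\sum_j\lambda_jp_j$ has the game $\sum_j\lambda_jv_{p_j}$.*

*Proof.* The index $J$ of the component is a function of each input. Hence for $\mathfrak S\ne\bot$ the members of $M_{\mathfrak S}(p)$ are exactly the distributions $q=\sum_j\lambda_jq_j$ with $q_j\in M_{\mathfrak S}(p_j)$. Under such a $q$ the index is independent of $Y$, so $I_q(X;Y)=I_q(X;Y|J)=\sum_j\lambda_jI_{q_j}(X;Y)$. The terms can be minimised separately. ∎

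## 3 List games

Consider distinct coalitions $\mathfrak F_0,\dots,\mathfrak F_m$ with $\mathfrak F_m=\top$, and numbers $0=a_0<a_1<\dots<a_m$. The coalitions need not be nested. They define the *list game*

$$
g(\mathfrak S)=\min\{a_j:\ \mathfrak S\subseteq\mathfrak F_j\}. \tag{3}
$$

List games are a numerical version of the concrete LP-type problems of Gärtner et al. (2008). We adapt their representation of LP-type problems so that it preserves the values of the game.

Let $v$ be monotone and local. Call a coalition *closed* if every strictly larger coalition has strictly larger worth. If two coalitions contain $\mathfrak S$ and have worth $v(\mathfrak S)$, then so does their intersection, and by (1) so does their union. There is therefore a largest such coalition, which we write $\overline{\mathfrak S}$. It is closed.

**Lemma 3.** *A monotone local game can be written as $v=\frac12(v^++v^-)$, where $v^\pm$ are list games with $v^\pm(\top)=v(\top)$. Both lists consist of the closed coalitions of $v$, and in both lists the first entry containing $\mathfrak S$ is $\overline{\mathfrak S}$.*

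*Proof.* If $\mathfrak F\supseteq\mathfrak S$ is closed and $v(\mathfrak F)=v(\mathfrak S)$, then $\mathfrak F\subseteq\overline{\mathfrak S}$, and closedness forces equality. Thus $\overline{\mathfrak S}$ is the unique minimiser of $v$ among the closed coalitions containing $\mathfrak S$. In particular $\overline\bot$ is the only closed coalition of worth $0$. Also, $\top$ is the only closed coalition of worth $v(\top)$.

Set $b_{\mathfrak F}=0$ for $\mathfrak F\in\{\overline\bot,\top\}$, and choose distinct numbers $b_{\mathfrak F}$ for the other closed coalitions. For small $\delta>0$ and either sign, the numbers $v(\mathfrak F)\pm\delta b_{\mathfrak F}$ are distinct and preserve all strict inequalities between the $v(\mathfrak F)$. Sorting the closed coalitions by these numbers gives list games with $v^\pm(\mathfrak S)=v(\mathfrak S)\pm\delta b_{\overline{\mathfrak S}}$. ∎

The same definitions and proof apply to functions on the lattice of subsets of $V$. We use this in Section 8.

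## 4 Constructing a distribution from a list

To realise a list game we must control the minimum in (2) for every coalition at once. We will arrange that each coalition receives a message $U$ through an erasure channel, with an erasure probability of our choosing.

### 4.1 Erasure schemes

Fix a finite set $\mathsf U$ of messages. A *scheme* is a channel from $U\in\mathsf U$ to a family $Z=(Z_A)_{\emptyset\ne A\subseteq V}$ of finite random variables, called *views*, such that $Z_B$ is a function of $Z_A$ whenever $B\subseteq A$. Identities between random variables are required to hold with probability one given any message, with functions that do not depend on the message.

The scheme *realises* a game $g$ if for each coalition $\mathfrak S$ there is a function $D_{\mathfrak S}$ of $Z_V$, with values in $\mathsf U\cup\{*\}$, that has the following properties.

- **(S1)** Given $U=u$, we have $D_{\mathfrak S}=u$ with probability $g(\mathfrak S)$, and $D_{\mathfrak S}=*$ otherwise.
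- **(S2)** For each $s\in\mathsf U$ there are real functions $\phi_A$, depending on $s$ and $\mathfrak S$, such that
$$\mathbf 1\{D_{\mathfrak S}=s\}=\sum_{\emptyset\ne A\in\mathfrak S}\phi_A(Z_A).$$
- **(S3)** For non-empty $A\in\mathfrak S$ and every $z$, the probability $P(Z_A=z,\,D_{\mathfrak S}=*\mid U=u)$ does not depend on $u$.

Property (S2) will force the split distribution to retain the information in $D_{\mathfrak S}$. Property (S3) will allow it to discard everything else.

**Lemma 4.** *Suppose a scheme realises $g$, and let $U\in\mathsf U$ and $Y$ have any joint distribution. Then there are finite inputs, conditionally independent of $Y$ given $U$, whose information game is $I(U;Y)\,g$.*

*Proof.* Generate the views from $U$, independently of $Y$. We distribute them among the inputs by additive secret sharing, as in Ito et al. (1987). Identify the state space of $Z_B$ with a cyclic group. Independently for each $B$, choose shares $(\sigma_{B,i})_{i\in B}$ uniformly, subject to having sum $Z_B$. Put $X_i=(\sigma_{B,i})_{B\ni i}$.

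Then $X_A$ determines $Z_A$. Any proper subfamily of the shares of $Z_B$ is uniformly distributed, whatever the value of $Z_B$. So the conditional distribution of $X_A$ given $(U,Y,Z)$ depends only on the views $Z_B$ with $B\subseteq A$, and hence only on $Z_A$. It follows that (S2) and (S3) hold with $X_A$ in place of $Z_A$.

Fix $\mathfrak S$ and write $D=D_{\mathfrak S}=d(X)$. By (S1) we have $I(D;Y)=g(\mathfrak S)I(U;Y)$. For $q\in M_{\mathfrak S}(p)$, property (S2) gives

$$
q(D=s,\,Y=y)=\sum_{\emptyset\ne A\in\mathfrak S}\mathbb E_q\big[\phi_A(X_A)\mathbf 1\{Y=y\}\big]=p(D=s,\,Y=y).
$$

Since $q(y)=p(y)$, the two distributions also agree on $\{D=*,Y=y\}$. Therefore $I_q(X;Y)\ge I_q(D;Y)=I(D;Y)$.

This bound is attained by $q^*(x,y)=p(x)\,p(y\mid D=d(x))$, and it remains to check that $q^*\in M_{\mathfrak S}(p)$. If $d(x)\ne*$, then $x$ determines $U$, so $q^*(x,y)=p(x,y)$. On the remaining states we have, for $A\in\mathfrak S$,

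$$
q^*(x_A,\,D=*,\,y)=p(x_A,\,D=*)\,p(y)=p(x_A,\,D=*,\,y),
$$

by (S3), or by (S1) if $A$ is empty. Adding the two parts gives $q^*(x_A,y)=p(x_A,y)$. ∎

### 4.2 Locking a scheme

The next step adds an entry $\mathfrak F$ to the front of a list. Coalitions inside $\mathfrak F$ must learn nothing, but a single predictor outside $\mathfrak F$ must restore the use of all the old views in its coalition.

A one-time pad would not achieve this, because decryption modulo an integer is not a real sum of the kind required in (S2). We instead add a wide random mask over the integers, a standard device in cryptography (see Damgård and Thorbek, 2006). Such a mask leaks a little information at the ends of its range. We cancel the leak exactly, using an event on which the key holders are told the message directly.

**Lemma 5.** *Suppose a scheme realises $g$. Let $\mathfrak F\ne\top$ and $0<\varepsilon\le1$. Then some scheme realises*

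$$
g'(\mathfrak S)=\begin{cases}0&\text{if }\mathfrak S\subseteq\mathfrak F,\\ \varepsilon+(1-\varepsilon)g(\mathfrak S)&\text{otherwise.}\end{cases}
$$

*Proof.* Let $e(Z)\in\{0,1\}^k$ have one coordinate $\mathbf 1\{Z_B=z\}$ for each non-empty $B\in\mathfrak F$ and each state $z$ of $Z_B$. Choose an integer $N$ so large that

$$
(1-\varepsilon)N^{-k}\le(N+1)^{-k}. \tag{4}
$$

Let $R$ be uniform on $\{1,\dots,N\}^k$, and let $C$ be a bit with $P(C=1)=\varepsilon$. We take them independent of each other and of $(U,Z)$.

Write $\nu_u$ for the distribution of $R+e(Z)$ given $U=u$. It is supported on $\{1,\dots,N+1\}^k$ and gives each point mass at most $N^{-k}$. Let $\pi$ be the uniform distribution on this larger cube. By (4),

$$
\kappa_u=\frac{\pi-(1-\varepsilon)\nu_u}{\varepsilon}
$$

is a probability distribution.

We now define a locked vector $L$ and a key $K$. If $C=0$, put $L=R+e(Z)$ and $K=R$. If $C=1$, draw $L$ from $\kappa_U$ and put $K=L$. Then $L$ has distribution $\pi$ given any message, and

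$$
L-K=\mathbf 1\{C=0\}\,e(Z). \tag{5}
$$

For $A\in\mathfrak F$, the new view $Z'_A$ consists of the coordinates $L_{B,z}$ with $B\subseteq A$. For $A\notin\mathfrak F$ it is

$$
Z'_A=\begin{cases}(0,K,Z_A)&\text{if }C=0,\\ (1,K,U)&\text{if }C=1.\end{cases}
$$

If $B\subseteq A$, then $Z'_B$ is a function of $Z'_A$. This is immediate when both or neither of $A$ and $B$ lie in $\mathfrak F$, and it follows from (5) when only $B$ does. So the new views form a scheme.

For $\mathfrak S\subseteq\mathfrak F$, take $D'_{\mathfrak S}=*$. Properties (S1) and (S2) are trivial, and (S3) holds because the distribution of $L$ does not depend on the message.

Otherwise choose $A_0\in\mathfrak S\setminus\mathfrak F$. Take $D'_{\mathfrak S}=U$ if $C=1$, and $D'_{\mathfrak S}=D_{\mathfrak S}$ if $C=0$. This is a function of $Z'_V$, since $V\notin\mathfrak F$, and it satisfies (S1).

For (S3), the event $\{D'_{\mathfrak S}=*\}$ equals $\{C=0,\,D_{\mathfrak S}=*\}$. On this event $Z'_A$ is a function of $(R,Z_A)$. As $(C,R)$ is independent of $(U,Z)$, the property is inherited from the old scheme.

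For (S2), write

$$
\mathbf 1\{D'_{\mathfrak S}=s\}=\mathbf 1\{C=1,U=s\}+\sum_{\emptyset\ne A\in\mathfrak S}\mathbf 1\{C=0\}\,\phi_A(Z_A).
$$

The first term is a function of $Z'_{A_0}$. A summand with $A\notin\mathfrak F$ is a function of $Z'_A$. By (5), a summand with $A\in\mathfrak F$ equals

$$
\sum_z\phi_A(z)L_{A,z}-\sum_z\phi_A(z)K_{A,z},
$$

which is a function of $Z'_A$ minus a function of $Z'_{A_0}$. ∎

**Lemma 6.** *For any finite message set, every list game with $a_m\le1$ is realised by a scheme.*

*Proof.* We use induction on $m$. For $m=0$ the game is zero, and constant views realise it. For $m\ge1$ there are numbers $0=a'_1<\dots<a'_m\le1$ with $a_j=a_1+(1-a_1)a'_j$ for $j\ge1$. (If $a_1=1$, then $m=1$.) The list $\mathfrak F_1,\dots,\mathfrak F_m$ with these numbers is realised by a scheme. Apply Lemma 5 to it, with $\mathfrak F=\mathfrak F_0$ and $\varepsilon=a_1$. ∎

## 5 Characterisation of the information games

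Fix a non-constant finite target $Y$, all of whose states have positive probability. Let $\mathcal G_n(Y)$ be the set of information games of $n$ finite inputs co-distributed with $Y$, with no restriction on their state spaces or their dependence.

**Theorem 1.** *The following hold for every $n$ and every such $Y$.*

**I.** *A game $v$ lies in $\mathcal G_n(Y)$ if and only if it is monotone and local and $v(\top)\le H(Y)$.* (characterisation)

**II.** *If in addition $v(\top)<H(Y)$, the distribution can be chosen so that $p(y|x)>0$ whenever $p(x)>0$.* (noisy targets)

**III.** *The set $\mathcal G_n(Y)$ is convex, and its closure is the polytope of all monotone games with $v(\top)\le H(Y)$. For $n\ge2$ it is not closed.* (closure)

*Proof.* Necessity in (I) is Lemma 1. For sufficiency, write $v=\frac12(v^++v^-)$ as in Lemma 3. Let $U$ be any finite variable with $I(U;Y)\ge v(\top)$ and $I(U;Y)>0$, for instance $U=Y$. By Lemma 6 the games $v^\pm/I(U;Y)$ are realised by schemes. Lemma 4 gives $v^\pm\in\mathcal G_n(Y)$, and Lemma 2, after relabelling the input states, gives $v\in\mathcal G_n(Y)$.

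For (II), obtain $U$ from $Y$ by replacing it with an independent uniform symbol with small positive probability. Then $I(U;Y)>v(\top)$ and all $p(y|u)$ are positive. Each $p(y|x)$ is an average of these numbers.

In (III), convexity follows from Lemma 2. A strictly monotone game is local, because the hypothesis of (1) forces $\mathfrak S=\mathfrak T$. Such games are dense in the polytope, which identifies the closure. The game that equals $H(Y)$ on coalitions containing $[1][2]$, and zero elsewhere, lies in the polytope but is not local. ∎

In particular, a linear attribution rule is non-negative for all distributions if and only if it is non-negative for all monotone games. This remains true if the target is restricted to be a fair bit. So Kroupa et al. (2022) lose no linear rules by imposing positivity on all monotone games, and their remark about monotonicity is correct up to closure. They also describe the set of information games as compact and non-convex. Part (III) shows that both statements are reversed when the input state spaces are allowed to vary.

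### 5.1 Comparison to LP-type problems and secret sharing

A monotone function $w$ on the subsets of a finite set is an *LP-type problem* if, for $F\subseteq G$, the equalities $w(F)=w(G)=w(F\cup\{h\})$ imply $w(G\cup\{h\})=w(G)$ (Sharir and Welzl, 1992; Gärtner et al., 2008). This is equivalent to (1) on the lattice of subsets. In one direction, apply (1) to $G$ and $F\cup\{h\}$. In the other, take $F$ to be the intersection of the two sets and add the elements of one set to the other, one at a time.

The map $\mathfrak S\mapsto\bigcup\mathfrak S$ preserves unions and intersections. So any real-valued LP-type problem on $V$ with $w(\emptyset)=0$ gives a monotone local game $w(\bigcup\mathfrak S)$. By Theorem 1, every such problem is, up to scale, an instance of (2) with a binary target, in which the constraints are the marginals $(X_i,Y)$.

The theorem of Farràs et al. (2017) prescribes the worths of the coalitions $2^A$, and Rauh (2017) has used secret sharing to test partial information decompositions. Theorem 1 prescribes all coalitions simultaneously. The first example below shows that this is a substantially finer description of a distribution.

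## 6 Examples

For two inputs, write $a,b,c,d$ for the worths of $[1]$, $[2]$, $[1][2]$ and $[12]$. The only incomparable coalitions are $[1]$ and $[2]$. The complete list of laws is therefore

$$
0\le a,b\le c\le d\le H(Y),\qquad a=b=0\ \Longrightarrow\ c=0.
$$

**Example 6.1.** *Xor and Shift.* Let $Y$ be a fair bit, independent of $X_1$. In Xor, $X_1$ is a fair bit and $X_2=X_1\oplus Y$. In Shift, $X_1$ is uniform on $\{1,\dots,N\}$ and $X_2=X_1+Y$ over the integers.

| | $a$ | $b$ | $c$ | $d$ | contribution of $\{1,2\}$, $d-c$ |
|---|---|---|---|---|---|
| Xor | 0 | 0 | 0 | 1 | 1 |
| Shift | 0 | $1/N$ | 1 | 1 | 0 |

In Shift, the input $X_2$ reveals $Y$ when it equals $1$ or $N+1$, and says nothing otherwise. The bit $X_2-X_1$ is a sum of functions of single inputs, so the pairwise marginals force it to equal $Y$, and $c=1$. As $N$ grows, the ordinary mutual informations $a,b,d$ of Shift approach those of Xor, while the joint contributions stay one bit apart. The games of Shift converge to $(0,0,1,1)$, which no distribution has.

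**Example 6.2.** *A Gaussian game.* Let $\xi_1,\dots,\xi_4$ be independent standard Gaussians, and put

$$
X_1=\xi_1,\qquad X_2=\xi_1+\xi_2,\qquad X_3=\xi_1+2\xi_2+\xi_3,\qquad Y=\xi_2+\xi_4.
$$

Here $Y$ is independent of $X_1$. It is independent of $X_2$ given $X_3$, since the partial covariance is $1-2\cdot3/6=0$. Its regression on all three inputs is $X_2-X_1$. By equation (8) below, the game satisfies

$$
v([1])=0,\qquad v([23])=v([3]),\qquad v([1][2])=v(\top), \tag{6}
$$

with $v(\top)=\frac12$. It is monotone and local, so by Theorem 1 some finite distribution has exactly the same game. We will see in Section 8.2 that every such distribution has a zero.

## 7 Cooperative game theory and the inclusion games

A maximal chain of the input lattice adds the non-empty predictors one at a time. Given a distribution $\mu$ over these chains, Ay et al. define $I^{(\mu)}_A(v)$ as the expected increase in $v$ when $A$ is added. They justify the uniform $\mu$ by the three axioms of Faigle and Kern.

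The first axiom is linearity. The second, the carrier axiom, says that if $v(\mathfrak T)=v(\mathfrak T\cap\mathfrak S)$ for all $\mathfrak T$, then the members of $\mathfrak S$ together receive $v(\mathfrak S)$. The third, hierarchical strength, concerns the *inclusion games* $\zeta_{\mathfrak S}(\mathfrak T)=\mathbf 1\{\mathfrak S\subseteq\mathfrak T\}$, for $\mathfrak S\ne\bot$. It says that in $\zeta_{\mathfrak S}$, each member of $\mathfrak S$ is paid in proportion to the number of chains on which it is the last member of $\mathfrak S$ to arrive.

We can now say which of these games describe a distribution. For $\mathfrak F\neq\top$, define the *exclusion game* $\eta_{\mathfrak F}(\mathfrak T)=\mathbf 1\{\mathfrak T\not\subseteq\mathfrak F\}$.

**Theorem 2.**

**I.** *The non-zero information games with values in $\{0,1\}$ are exactly the exclusion games. They form a basis of the space of games.*

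**II.** *A positive multiple of $\zeta_{\mathfrak S}$ is an information game if and only if $\mathfrak S=2^A$ for some $A$.*

**III.** *If hierarchical strength is required only for the inclusion games in* (II), *then $I^{(\mu)}$ satisfies all three axioms for every $\mu$.*

*Proof.* By monotonicity and (1), the coalitions of worth zero in an information game are those contained in a single $\mathfrak F$. Conversely, $\eta_{\mathfrak F}$ is a list game, so Lemmas 4 and 6 realise it. The functions $\mathfrak T\mapsto\mathbf 1\{\mathfrak T\subseteq\mathfrak F\}$ are linearly independent by triangularity. Hence so are the differences $\eta_{\mathfrak F}(\mathfrak T)=\mathbf 1\{\mathfrak T\subseteq\top\}-\mathbf 1\{\mathfrak T\subseteq\mathfrak F\}$, and their number is the dimension of the space. This proves (I).

If $\mathfrak S$ has two maximal members, it is the union of two smaller coalitions. Both have worth zero in $\zeta_{\mathfrak S}$, so (1) fails. On the other hand, $\zeta_{2^A}=\eta_{\mathfrak F}$ with $\mathfrak F=\{B:A\not\subseteq B\}$. Together with Theorem 1 this proves (II).

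Every $I^{(\mu)}$ is linear. It satisfies the carrier axiom because the increments along a chain sum to $v(\top)$ and vanish outside a carrier. The last member of $2^A$ to arrive is always $A$, so hierarchical strength for $\zeta_{2^A}$ asks only that the proper subsets of $A$ receive nothing. This holds on every chain. ∎

The remaining freedom matters even if we insist on symmetry between the inputs. For $n=3$ and the game $\eta_{[1][2]}$, the contribution of $\{1,2\}$ is the probability that it arrives before $\{3\}$. This is $4/48$ under the uniform weighting. It is $0$ under the uniform weighting of those chains that add predictors in order of size.

The axioms thus select the uniform weighting through games that are limits of information games, but are not themselves information games. Part (I) gives a way to avoid such limits. The measure of Ay et al. is the unique linear rule that, in each exclusion game $\eta_{\mathfrak F}$, pays each predictor the fraction of chains on which it is the first to arrive from outside $\mathfrak F$.

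## 8 Restricted classes of distributions

Further laws appear when the distributions are restricted. The first is the dual of (1). We call a game, or a function on the subsets of $V$, *co-local* if

$$
v(\mathfrak S)=v(\mathfrak T)=v(\mathfrak S\cup\mathfrak T)\quad\Longrightarrow\quad v(\mathfrak S\cap\mathfrak T)=v(\mathfrak S\cup\mathfrak T). \tag{7}
$$

In the language of LP-type problems this is non-degeneracy, or uniqueness of bases. It fails when $X_1=X_2=Y$.

### 8.1 Gaussian models

The minimum in (2) also makes sense for a Gaussian $p$. Cover and Van Campenhout (1977) showed, in a Gaussian classification model, that subsets of measurements can be ranked in any strict order compatible with inclusion. For the present model we can describe the exact values, including ties.

**Theorem 3.** *Consider jointly Gaussian distributions with non-singular covariance, a scalar target, and vector inputs of any finite dimensions. Their games are exactly those of the form $v(\mathfrak S)=w(\bigcup\mathfrak S)$, where $w:2^V\to\mathbb R$ is monotone, local and co-local, and $w(\emptyset)=0$.*

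*Proof.* Take all variables centred and $Y$ of unit variance, and use covariance as the inner product. Let $\mathcal L_A$ be the span of the coordinates of $X_A$, let $\hat Y_A$ be the projection of $Y$ onto it, and put $r(A)=\|\hat Y_A\|^2<1$.

Let $A=\bigcup\mathfrak S$. Every $q\in M_{\mathfrak S}(p)$ preserves the second moments of $(X_A,Y)$, so $\mathbb E_q(Y-\hat Y_A)^2=1-r(A)$. An estimate of a standard Gaussian with mean squared error $\Delta$ carries at least $-\frac12\log\Delta$ bits about it (Cover and Thomas, 2006, Theorem 10.3.2). The distribution $p(x)p(y|x_A)$ attains this bound, so

$$
v(\mathfrak S)=-\tfrac12\log\big(1-r(\textstyle\bigcup\mathfrak S)\big). \tag{8}
$$

It therefore suffices to show that the possible functions $r$ are the monotone, local and co-local ones with $r(\emptyset)=0$ and $r(V)<1$.

For $B\subseteq A$ we have $r(B)\le r(A)$, with equality exactly when $\hat Y_B=\hat Y_A$. Locality then follows from $\mathcal L_A+\mathcal L_B=\mathcal L_{A\cup B}$. Co-locality follows from $\mathcal L_A\cap\mathcal L_B=\mathcal L_{A\cap B}$, which holds by non-singularity.

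Conversely, write $r=\frac12(r^++r^-)$ as in Lemma 3. Independent realisations of $r^\pm$ combine to realise $r$, with $X_i=(X_i^+,X_i^-)$ and $Y=(Y^++Y^-)/\sqrt2$. So consider one of the two lists, $F_0,\dots,F_m$, with values $0=a_0<\dots<a_m<1$. The sets $A$ with $\overline A=F_j$ are the subsets of $F_j$ with $r(A)=r(F_j)$. By co-locality there is a least one, $B_j$. We have $B_0=\emptyset$, and $B_j\not\subseteq F_l$ for $l<j$. Choose $i(j,l)\in B_j\setminus F_l$.

Let $G_0,\dots,G_m$ and $Y$ be the values of a standard Brownian motion at times $a_0,\dots,a_m$ and $1$. The residuals $E_l=Y-G_l$ form a basis of the span $\mathcal H$ of these variables, and $G_j\perp E_l$ for $l\ge j$. For $i\in B_j$, define $H_{j,i}\in\mathcal H$ by

$$
\langle H_{j,i},E_l\rangle=\begin{cases}\langle G_j,E_l\rangle&\text{if }l<j\text{ and }i=i(j,l),\\0&\text{otherwise.}\end{cases}
$$

Then $\sum_{i\in B_j}H_{j,i}=G_j$, and $H_{j,i}\perp E_l$ whenever $i\in F_l$. Both properties are retained by

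$$
X_{j,i}=H_{j,i}+\xi_{j,i}-\frac1{|B_j|}\sum_{i'\in B_j}\xi_{j,i'},
$$

where the $\xi_{j,i}$ are new independent standard Gaussians. Let $X_i$ consist of the $X_{j,i}$ with $i\in B_j$, or of one new independent Gaussian if there are none.

If $\overline A=F_j$, then $B_j\subseteq A\subseteq F_j$, so $G_j\in\mathcal L_A$ and $E_j\perp\mathcal L_A$. Hence $\hat Y_A=G_j$, which has variance $a_j$, as required.

Finally, suppose $cY+\sum c_{j,i}X_{j,i}=0$. The noise terms force $c_{j,i}$ to be a number $c_j$ independent of $i$. Then $cY+\sum_{j\ge1}c_jG_j=0$, so all coefficients vanish. The covariance is therefore non-singular. ∎

### 8.2 Strictly positive distributions

One might now expect locality and co-locality to describe the games of strictly positive finite distributions. They do not. The obstruction is that positive averaging contracts cross-ratios, the principle behind the contraction theorem of Birkhoff (1957).

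**Theorem 4.**

**I.** *For $Y$ as in Theorem 1, every strictly monotone game with $v(\top)<H(Y)$ is the game of a strictly positive finite distribution with target $Y$.*

**II.** *The game of a strictly positive finite distribution is co-local.*

**III.** *For $n=3$, if the game of a strictly positive finite distribution satisfies* (6), *then it is zero. Hence the monotone, local and co-local game of Example 6.2 has no such realisation.*

*Proof.* We first note that $v_p$ is continuous in $p$ on fixed state spaces. The function $p\mapsto\max\{H(q):q\in M_{\mathfrak S}(p)\}$ is concave, and it is upper semicontinuous by compactness. A finite concave function on a polytope is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2).

For (I), choose a full-dimensional simplex $\Sigma$ of strictly monotone games bounded by $H(Y)$, with $v$ in its interior. Realise its vertices by Theorem 1. Lemma 2 gives a continuous family $(p_g)_{g\in\Sigma}$ on fixed state spaces, such that $p_g$ has game $g$. Let $p_0$ be the product of the uniform input distribution and the distribution of $Y$. Let $\Psi_\delta(g)$ be the game of the strictly positive distribution $(1-\delta)p_g+\delta p_0$.

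As $\delta\to0$, the map $\Psi_\delta$ tends uniformly to the identity on $\Sigma$. For small $\delta>0$, the continuous map $g\mapsto v+g-\Psi_\delta(g)$ therefore takes $\Sigma$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_\delta(g)=v$.

For (II), let $\Lambda_{\mathfrak S}$ be the span of the functions of $x$ and the functions of $(x_A,y)$ with $A\in\mathfrak S$. If $p$ is positive then so is $p_{\mathfrak S}$, since entropy has infinite slope at zero. By Lagrange multipliers, $p_{\mathfrak S}$ is the unique positive member of $M_{\mathfrak S}(p)$ whose logarithm lies in $\Lambda_{\mathfrak S}$. For each variable, choose a basis of its functions that contains the constant function. Each $\Lambda_{\mathfrak S}$ is spanned by a subset of the product basis, from which $\Lambda_{\mathfrak S}\cap\Lambda_{\mathfrak T}=\Lambda_{\mathfrak S\cap\mathfrak T}$. The hypothesis of (7) gives $p_{\mathfrak S}=p_{\mathfrak S\cup\mathfrak T}=p_{\mathfrak T}$, and so this distribution is also $p_{\mathfrak S\cap\mathfrak T}$.

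For (III), the last equation of (6) gives $p=p_{[1][2]}$. Thus

$$
p(x,y)=c(x)\,a(x_1,y)\,b(x_2,y)
$$

with positive factors. Let $\alpha\ge1$ be the largest cross-ratio

$$
\frac{a(x_1,y)\,a(x_1',y')}{a(x_1,y')\,a(x_1',y)},
$$

and define $\beta\ge1$ in the same way from $b$.

We have $p(x_1,y)=a(x_1,y)\bar b(x_1,y)$, where $\bar b(x_1,y)=\sum_{x_2,x_3}c(x)b(x_2,y)$. Since $X_1$ is independent of $Y$, all cross-ratios of $p(x_1,y)$ equal $1$. The displayed cross-ratio of $a$ therefore equals

$$
\frac{\bar b(x_1',y)/\bar b(x_1',y')}{\bar b(x_1,y)/\bar b(x_1,y')}.
$$

Numerator and denominator are both averages, with strictly positive weights, of the numbers $\rho(x_2)=b(x_2,y)/b(x_2,y')$. If $\rho$ is constant, the quotient is $1$. Otherwise it is strictly less than $\max\rho/\min\rho\le\beta$. Hence $\alpha=1$ or $\alpha<\beta$.

The middle equation of (6) says that $X_2$ is independent of $Y$ given $X_3$. Fixing $x_3$ and exchanging the roles of $a$ and $b$, we find that $\beta=1$ or $\beta<\alpha$. Together these alternatives force $\alpha=\beta=1$. Then $a$ and $b$ have rank one, so $X$ is independent of $Y$ and $v=0$. ∎

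The continuity used in this proof also shows that inputs of bounded size give a compact set of games. For $n\ge2$, no bound on their sizes in terms of $n$ and $Y$ alone can therefore suffice in Theorem 1.

### 8.3 Independent inputs

Theorem 1 describes the information games, over all finite targets, by a finite Boolean combination of linear conditions. So linear programming decides whether given linear equations on an information game imply another one.

For independent inputs the situation is different. Li (2023, Theorem 3) proved that no algorithm decides whether a finite list of conditional independence statements, each on three disjoint sets of variables, implies another such statement for all finite random variables. A short reduction transfers this to our setting.

**Theorem 5.** *No algorithm, given $n$ and integer linear forms $\ell_0,\dots,\ell_k$ on games, decides whether $\ell_1(v)=\dots=\ell_k(v)=0$ implies $\ell_0(v)=0$ for all games of finite distributions with mutually independent inputs.*

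*Proof.* To disjoint sets $A,B,C\subseteq V$ associate the form

$$
\ell(v)=v(2^{A\cup B\cup C})+v(2^C)-v(2^{A\cup C})-v(2^{B\cup C}).
$$

On an information game it equals $I(X_A;X_B|X_C,Y)-I(X_A;X_B|X_C)$, and the second term vanishes for independent inputs. A valid conditional independence implication can be applied to each distribution $p(x|y)$, so the corresponding implication between forms is valid.

Conversely, suppose $W_1,\dots,W_n$ violate the implication. Regard their state spaces as cyclic groups. Let $Y=(Y_1,\dots,Y_n)$ be uniform on the product and independent of $W$, and put $X_i=W_i+Y_i$. These inputs are independent, and $\ell(v)=I(W_A;W_B|W_C)$. So the implication between forms fails as well. ∎

## 9 Discussion

Information games inherit two properties from their definition as optimisation problems. Adding constraints cannot lower the minimum, and the minimiser is unique. We have shown that, with unrestricted finite inputs, the resulting laws and the bound $H(Y)$ are the only ones, whatever the target. Any other regularity found in such a game reflects a property of the particular system, such as the size of its state spaces or the dependence between its inputs.

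Two questions remain open. We have not characterised the games of strictly positive finite distributions: Theorem 4 realises all strictly monotone games, but shows that ties obey laws beyond locality and co-locality. We also do not know how large the inputs must be in order to realise a given game, since our construction makes no attempt to keep them small.
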